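# Information loss of real-time sampling in space debris monitoring with phase-coded pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior distribution computed from a sampled radar echo is known to approach the analog posterior as the sampling frequency grows. We ask how many samples this takes when the receiver may choose its sampling intervals from the samples it already has. We assume a step-function pulse with $K$ jumps and white noise with signal-to-noise ratio $\Lambda\to\infty$. The prior density is continuous and compactly supported, the amplitude is bounded away from zero, and the echo lies inside the time window. For a real-time receiver with $\Lambda^\alpha$ samples, the least Kullback–Leibler loss converges to a staircase. If $1/(2^{m+1}-1)<\alpha<1/(2^m-1)$ and $m<K$, the limit is $\log(\kappa_0/\kappa_m)$, where $\kappa_m$ is the sum of the squared moduli of the jumps after the $m$th. A receiver that may return to earlier times can make the loss vanish with $N$ samples if and only if $N-\log_2\log\Lambda\to\infty$. With intervals fixed in advance, the condition is $N/\Lambda\to\infty$.

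## 1. Introduction

A radar finds the range of a piece of space debris from the delay of its echo. The receiver does not store the analog signal $Z=s(X)+\sigma\epsilon$, but only finitely many integrals
$$Z(I)=\int_I s(X;t)\,dt+\sigma\epsilon(I)\tag{1}$$
over time intervals $I$. Here $X$ describes the object and $\epsilon$ is white noise. Motivated by the EISCAT experiments [2], Lasanen [1] proved that the posterior given $2^n$ equal intervals converges to the posterior given $Z$, and suggested that the design of the data acquisition deserves attention.

In [1] the sampling frequency is raised everywhere at once. We ask what is saved by raising it only where earlier samples call for it. We answer this for ideal phase codes, that is, step-function pulses, when $\Lambda=\sigma^{-2}$ is large. The assumptions on the prior are given in Section 2.

The analog signal locates a jump of the code to within about $\sigma^2$, while intervals of length $\tau\gg\sigma^2$ locate it to within about $\sigma\sqrt\tau$. A real-time receiver can use each jump to place a narrower gate around the next one, but it cannot go back. Theorem 1 shows that the first few jumps are therefore spent on acquisition. It determines how many are spent and exactly how much information is lost, except at the threshold exponents. Theorem 2 determines the loss up to constant factors for a receiver that can go back.

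Han and Shamai [3] bounded the same loss for uniform sampling at a fixed noise level. The form of the analog likelihood near a jump is classical [4]. Multistage searches for a change point are studied in [5], [6], and Kovács et al. [7] locate a change point among $n$ observations with $O(\log n)$ queries of partial sums.

The closest work is that of Lecomte, Ódor and Thiran [8], who locate a source on a path of $n$ nodes from noisy distances. At a fixed noise level, they show that the number of queries has order $\log\log n$ with adaptivity and order $n$ without it. The square-root shrinking of a search window is their mechanism as well. Theorem 2 goes further in treating the whole posterior, in fixing the threshold up to an additive constant, and in allowing arbitrary linear measurements in the lower bound. We know of no earlier counterpart of Theorem 1, although similar exponents occur for batched bandits [9].

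Our lower bounds control what a new measurement can add to the current posterior, as Price and Woodruff [10] do for sparse recovery. We track Fisher information, as in the van Trees inequality [11], where they track mutual information.

## 2. The direct problem

We use the signal model of [1], with the physical constants absorbed and both quadrature components kept. Write $x=(\theta,u)$, where $\theta$ is the delay and $u=(x_1,x_3,x_4)$ contains the amplitude, velocity and acceleration. On $[0,T]$ the echo is
$$s(x;t)=\psi(t-\theta)\,a(u;t),\qquad a(u;t)=x_1e^{-i(x_3t+x_4t^2/2)}.$$
The following assumptions hold throughout.

**(A1)** The pulse $\psi$ is a compactly supported complex step function with jumps $d_j\ne0$ at $b_1<\dots<b_K$, where $K\ge2$. We set $\kappa_m=\sum_{j>m}|d_j|^2$.

**(A2)** The vector $X=(\theta,u)$ has a continuous density $D_{pr}$ supported in $\Theta\times U$. Here $\Theta$ is a compact interval with $\Theta+[b_1,b_K]\subset(0,T)$, and $U$ is a compact box on which $x_1\ge x_->0$.

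The real and imaginary parts of $\epsilon$ are independent standard white noises, independent of $X$. We regard complex $L^2([0,T])$ as a real Hilbert space. Fix $\gamma>0$ smaller than every gap $b_{j+1}-b_j$ and such that $\Theta+[b_1-\gamma,b_K+\gamma]\subset[0,T]$. The letters $c,C$ denote positive constants independent of $\sigma$ and of the number of samples, and $\sigma$ is always small.

An *adaptive sampler* records at most $N$ values (1), choosing each interval as a measurable function of the earlier values. It is a *real-time sampler* if each interval lies to the right of the previous one. It is *fixed* if the intervals are chosen in advance. The loss of the samples $S$ is
$$\mathcal L(S)=\mathbb E\int D(x|Z)\log\frac{D(x|Z)}{D(x|S)}\,dx=\mathcal I(X;Z\,|\,S),$$
where $D(x|\cdot)$ is the posterior density and $\mathcal I$ is mutual information. By Pinsker's inequality, vanishing loss implies that the mean total variation distance of the two posteriors vanishes. The infima of the loss over the three classes are denoted by $\mathcal L_{ad}(N)$, $\mathcal L_{rt}(N)$ and $\mathcal L_{fix}(N)$. For standard facts on $\mathcal I$ and the differential entropy $h$, see [12].

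Let $P$ be the orthogonal projection onto the complex span of the sampled indicator functions.

**Lemma 1.** *If $\hat s\in L^2$ is a function of $S$, then*
$$\mathcal L(S)\le\tfrac12\Lambda\,\mathbb E\|(1-P)(s(X)-\hat s)\|^2.$$
*If $\hat s$ is a function of $(S,\theta)$, the same bound holds for $\mathcal I(u;Z|S,\theta)$.*

*Proof.* By Gram–Schmidt orthogonalization, each new sample is equivalent to at most two real measurements $Z(g)$. The functions $g$ are orthonormal, orthogonal to the earlier ones, and determined by the earlier samples. By induction, given $X$ and the samples so far, the noise is still white on the orthogonal complement of the functions used.

Thus, given $(X,S)$, the unobserved part of $Z$ is $(1-P)s(X)$ plus white noise. Conditional mutual information is at most the mean divergence from any law that depends only on the conditioning variables. Take the law with $\hat s$ in place of $s(X)$ and apply the Cameron–Martin formula. ∎

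If the samples determine those of a partition of $[0,T]$ into cells of length at most $\tau$, then $\|(1-P)f\|^2\le\tau\operatorname{Var}(f)^2$, where $\operatorname{Var}$ is total variation. In particular,
$$\|(1-P)s(x)\|^2\le C\tau,\qquad \|(1-P)(s(\theta,u)-s(\theta,u'))\|^2\le C\tau|u-u'|^2.\tag{2}$$

Our adaptive constructions start from a coarse uniform grid with $n_0$ cells of length $\tau_0\le\gamma/8$, independent of $\sigma$. We take $\tau_0$ so small that
$$\Big|\int_Ea(u;t)\,dt\Big|\ge0.9\,x_-|E|\tag{3}$$
for $u\in U$ and intervals $E$ of length at most $2\tau_0$. Let $\xi$ be the maximum of $|\epsilon(I)|$ over the coarse cells.

**Lemma 2.** *If $\tau_0$ is small enough, the coarse samples give bounded estimators $\hat\theta_0$ and $\hat u\in U$ with $|\hat u-u|\le C\sigma\xi$. If $\xi\le c/\sigma$, then $|\hat\theta_0-\theta|\le\tau_0$, the point $\hat\theta_0+b_1$ is a grid point, and both estimators are available by time $\theta+b_1+5\gamma/8$.*

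*Proof.* For intervals $H\subset[0,T]$ of length at least $\gamma/4$, we have
$$\|a(u)-a(u')\|_{L^2(H)}\ge c|u-u'|\qquad(u,u'\in U).$$
This follows by compactness. Indeed, the values on $H$ determine $u$, and no nonzero directional derivative $(\dot x_1/x_1-i\dot x_3t-i\dot x_4t^2/2)a$ vanishes on an interval. Also $\|a(u)-a(u')\|_{C^1}\le C|u-u'|$. Hence, for small $\tau_0$ and $H$ a union of cells, the lower bound survives averaging over the cells.

Suppose $\sigma\xi\le x_-|d_1|\tau_0/4$. Let $t^*$ be the left end of the first cell with $|Z(I)|>x_-|d_1|\tau_0/2$. No cell before $\theta+b_1$ passes this test, and by (3) the first cell wholly after that point does. So $\hat\theta_0=t^*-b_1$ has the stated accuracy.

Let $H$ be the union of the cells in $[t^*+\tau_0,t^*+\gamma/2]$. On $H$ we have $s(X)=d_1a(u)$, so the least squares fit $\hat u\in U$ to these samples has error at most $C\sigma\xi$. If $\xi$ is larger than we supposed, the bound on $\hat u$ is trivial, and fixed default values are used for anything undefined. ∎

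**Lemma 3.** *Suppose $|\theta-\tilde\theta|\le w\le\tau_0$. Divide the gate $\tilde\theta+b_j+[-w,w]$ into equal cells $I$ of length $\tau$, and let $\hat\theta$ minimize*
$$\max_I\Big|Z(I)-\int_Is(\vartheta,\hat u;t)\,dt\Big|$$
*over $|\vartheta-\tilde\theta|\le w$. Then*
$$\min(|\hat\theta-\theta|,\tau)\le C\sigma\big(\xi\tau+\max_I|\epsilon(I)|\big).$$

*Proof.* At $\vartheta=\theta$ the criterion is at most $e=C\sigma\xi\tau+\sigma\max_I|\epsilon(I)|$. Hence $s(\hat\theta,\hat u)-s(\theta,\hat u)$ has integral of modulus at most $2e$ over every cell. On the gate this difference is $\pm d_ja(\hat u)1_E$, where $E$ is an interval of length $|\hat\theta-\theta|$. Some cell meets $E$ in length at least $\frac12\min(|E|,\tau)$, and (3) finishes the proof. ∎

## 3. Convergence results

Put $\alpha_0=\infty$ and $\alpha_m=1/(2^m-1)$ for $m\ge1$.

**Theorem 1.** *Assume (A1) and (A2). Let $\sigma\to0$ and $N=\Lambda^{\alpha+o(1)}$.*

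*(a) If $0\le m<K$ and $\alpha_{m+1}<\alpha<\alpha_m$, then*
$$\mathcal L_{rt}(N)\to\log(\kappa_0/\kappa_m).$$

*(b) If $0<\alpha<\alpha_K$, then*
$$\mathcal L_{rt}(N)/\log\Lambda\to(1+\alpha)2^{-K}-\alpha.$$

For example, the 13-bit Barker code has $K=8$ and $\kappa_0=26$. The limiting loss is $\log(26/25)$ for $1/3<\alpha<1$ and $\log(26/21)$ for $1/7<\alpha<1/3$. It stays bounded for every $\alpha>1/255$. We do not determine the limit at the thresholds $\alpha=\alpha_m$.

**Theorem 2.** *Assume (A1) and (A2), and put $\ell=\log_2\log\Lambda$. For small $\sigma$ and $N\ge n_0$,*
$$\mathcal L_{ad}(N)\asymp\begin{cases}2^{\ell-N},&N\le\ell,\\ (1+N-\ell)^{-1},&N\ge\ell,\end{cases}$$
*where $\asymp$ means equality up to constant factors, and*
$$c\log(1+\Lambda/N)\le\mathcal L_{fix}(N)\le C\Lambda/N.$$
*Both lower bounds remain valid if the indicator functions in (1) are replaced by arbitrary functions in $L^2$.*

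We prove the lower bounds first. They are reduced to a problem with one unknown.

Fix $0<\delta\le\gamma/4$ and a probability density $\phi$ that is the square of a smooth function supported in $[-\delta,\delta]$. In the *local problem* at $(V,u)$, the vector $u$ is known and $\theta$ has density $\phi(\cdot-V)$. Its loss is $\mathcal L_{V,u}(S)=h(\theta|S)-h(\theta|Z)$. Constants in local problems may depend on $\delta$, but not on $(V,u)$.

**Lemma 4.** *There is a function $D_\delta\ge0$, whose integral tends to one as $\delta\to0$, such that every sampler satisfies*
$$\mathcal L(S)\ge\int D_\delta(V,u)\,\mathcal L_{V,u}(S)\,dV\,du.$$
*Moreover, $V+[-\delta,\delta]\subset\Theta$ wherever $D_\delta>0$.*

*Proof.* Let $D_\delta=(D_{pr}-\omega(\delta))_+$, where $\omega$ is the modulus of continuity of $D_{pr}$. Then $D_\delta(V,u)\le D_{pr}(V+v,u)$ for $|v|\le\delta$. So the convolution of $D_\delta$ with $\phi$ in the delay variable is at most $D_{pr}$.

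The prior is therefore a mixture of the local priors, with weight $D_\delta$, and one remainder. Let $W$ label the component. Since $W$ and $Z$ are independent given $X$,
$$\mathcal I(X;Z|S)=\mathcal I(X,W;Z|S)\ge\mathcal I(X;Z|S,W).\qquad∎$$

Next we describe the analog posterior. Put $\lambda_m=\Lambda x_1^2\kappa_m$ for $m<K$. Let $R_m(v)$, $|v|\le\gamma/2$, be the likelihood ratio of the delay $\theta+v$ against the true delay, with $u$ known, based on the analog signal near the jumps $j>m$.

The two signals differ on disjoint intervals of length $|v|$, by functions of modulus $x_1|d_j|$. The Cameron–Martin formula gives
$$R_m(v)=\exp\big(B(\lambda_mv)-\lambda_m|v|/2\big),\tag{4}$$
where, given $X$, the process $B$ is a two-sided standard Brownian motion. Extend $B$ to the whole line and set
$$Q=\int_{\mathbb R}e^{B(y)-|y|/2}dy,\qquad c_0=\mathbb E\log Q.$$
The variable $\log Q$ is integrable. For the negative part, restrict the integral to $[0,1]$. For the positive part, splitting into unit intervals gives $\mathbb EQ^{1/2}\le C\sum_{k\ge0}e^{-k/8}$.

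**Lemma 5.** *Let $p$ be the posterior density of $\theta$ given $(Z,u)$ in the original problem, or given any function of $Z$ in a local problem. Then $\mathbb E\|p\|_\infty\le C\Lambda$. In a local problem we also have*
$$h(\theta|Z)\le c_0-\log\lambda_0.\tag{5}$$

*Proof.* Let $\mathbb E_0$ refer to pure noise, and let $f_x$ be the density of $Z$ given $X=x$ relative to pure noise. In the original problem,
$$\mathbb E\|p\|_\infty=\int_U\mathbb E_0\sup_\vartheta D_{pr}(\vartheta,u)f_{\vartheta,u}\,du.$$
Cover $\Theta$ by $C\Lambda$ intervals of length $\sigma^2$. On each of them, a change of measure to the left endpoint and (4) give
$$\mathbb E_0\sup f_{\vartheta,u}=\mathbb E\sup_{0\le v\le\sigma^2}R_0(v)\le C.$$
The local problem is treated in the same way. Passing to a function of $Z$ averages the posterior, which cannot increase $\mathbb E\|p\|_\infty$.

For (5), recall Gibbs' inequality: $h(\theta|Z)\le-\mathbb E\log q(\theta)$ for every density $q$ computed from $Z$. Take $q$ proportional to the likelihood on $V+[-\delta,\delta]$. By (4), $1/q(\theta)\le Q/\lambda_0$. ∎

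**Lemma 6.** *Let $m<K$. Let $p,p^0$ be random probability densities, positive at $\theta$, with $\mathbb Ep(\theta)\le C\Lambda$ and*
$$\frac{p(\theta+v)}{p(\theta)}=R_m(v)\frac{p^0(\theta+v)}{p^0(\theta)},\qquad|v|\le\gamma/2.$$
*Suppose that, for every $A>0$,*
$$\int_{-A}^A\Big|\frac{p^0(\theta+y/\lambda_m)}{p^0(\theta)}-1\Big|\,dy\to0$$
*in probability as $\sigma\to0$. Then $-\mathbb E\log p(\theta)\ge c_0-\mathbb E\log\lambda_m-o(1)$.*

*Proof.* Since $p$ integrates to one, (4) gives
$$\lambda_m/p(\theta)\ge\int_{-A}^Ae^{B(y)-|y|/2}dy-o_{\mathbb P}(1).$$
The negative part of $\log(\lambda_m/p(\theta))$ is uniformly integrable, because $\mathbb E[p(\theta)/\lambda_m]\le C$. Apply Fatou's lemma and then let $A\to\infty$. ∎

The choice $p^0=D_{pr}(\cdot|u)$ satisfies the hypothesis by continuity. So in the original problem
$$h(\theta|Z,u)\ge c_0-\mathbb E\log\lambda_0-o(1).\tag{6}$$

In a local problem, let $p$ be the posterior given samples $S$. We measure its sharpness by
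$$\rho(S)^2=\sigma^4\,\mathbb E\int (p')^2/p.$$
With no samples, $\rho=C\sigma^2$. The Cauchy–Schwarz inequality and Lemma 5 give
$$\mathbb E\|p'\|_1\le\Lambda\rho(S),\qquad \mathbb E\|p\|_\infty\le\Lambda\min(\rho(S),C).\tag{7}$$

**Lemma 7.** *Consider a local problem.*

*(a) Let $S'$ extend $S$ by real measurements $Z(g_1),\dots,Z(g_r)$, orthonormalized as in Lemma 1. Put $\mu_i(\vartheta)=(s(\vartheta,u),g_i)$. Then*
$$\rho(S')^2=\rho(S)^2+\sigma^2\,\mathbb E\sum_i\mu_i'(\theta)^2.\tag{8}$$
*If all the $g_i$ are determined by $S$, the last term is at most $Cr\min(\rho(S),1)$.*

*(b) With $\rho=\rho(S)$, we have*
$$\mathcal L_{V,u}(S)\ge\max\{\log(1/\rho)-C,\ c/(1+\rho^2)\}.$$

*Proof.* (a) Each $\mu_i$ is absolutely continuous, and
$$\mu_i'(\vartheta)=-\sum_j\operatorname{Re}\big(d_j\,a(u;\vartheta+b_j)\,\overline{g_i(\vartheta+b_j)}\big).$$
Hence $\int(\mu_i')^2\le C$. The joint density of $\theta$ and the measured values $z_i$ is $\phi(\vartheta-V)$ times a product of Gaussian densities with means $\mu_i(\vartheta)$ and variance $\sigma^2$. Its logarithmic derivative in $\vartheta$ equals that of the posterior.

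The $i$th measurement adds $\Lambda\mu_i'(\theta)(z_i-\mu_i(\theta))$ to this derivative. The added term has mean zero given $\theta$ and the past, so the terms are orthogonal, and (8) follows. If $g_i$ is determined by $S$, then $\mathbb E\mu_i'(\theta)^2\le C\,\mathbb E\|p\|_\infty$, and (7) applies.

(b) Jensen's inequality and (7) give $h(\theta|S)\ge-\log(\Lambda\rho)$. Together with (5), this proves the first bound.

For the second, let $p_Z$ be the analog posterior, and use the norm of $L^2(d\vartheta\otimes\mathbb P)$. The Hellinger distance satisfies $\|\sqrt{p_Z}-\sqrt p\|^2\le\mathcal L_{V,u}(S)$. Let $0<y\le1$. Translation by $y/\Lambda$ moves $\sqrt p$ by at most $y\rho/2$.

The same translation moves $\sqrt{p_Z}$ by at least $c\sqrt y$. Indeed, the Hellinger affinity of the laws of $Z$ at two delays a distance $v$ apart is $e^{-\lambda_0v/8}$, so
$$\mathbb E\int\sqrt{p_Z(\vartheta)p_Z(\vartheta+v)}\,d\vartheta\le e^{-\lambda_0v/8}.$$
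The triangle inequality now gives $2\mathcal L_{V,u}(S)^{1/2}\ge c\sqrt y-y\rho/2$. Choose $y=\min(1,c^2/\rho^2)$. ∎

*Proof (Theorem 2, lower bounds).* By Lemma 4, with one small $\delta$ fixed, it suffices to treat local problems. A fixed sampler is one batch of at most $2N$ real measurements. Thus $\rho^2\le CN/\Lambda$, and Lemma 7(b) gives the claim.

For an adaptive sampler, let $\rho_k$ refer to the first $k$ samples, and put $\bar\rho_k=\min(\rho_k,1)$. By Lemma 7(a),
$$\rho_k^2\le\rho_{k-1}^2+C\bar\rho_{k-1}.$$
Hence $\bar\rho_k^2\le C\bar\rho_{k-1}$, and so $\bar\rho_k\le C\Lambda^{-2^{-k}}=C\exp(-2^{\ell-k})$. Summing the increments gives
$$\rho_N\le C\exp(-2^{\ell-N})\quad(N\le\ell),\qquad \rho_N^2\le C(1+N-\ell)\quad(N\ge\ell).$$
Lemma 7(b) completes the proof. We never used that the measured functions are indicators. ∎

For Theorem 1, put $\beta_j=(1+\alpha)2^{-j}-\alpha$. Then $\beta_0=1$ and $2\beta_j=\beta_{j-1}-\alpha$. Also, $\beta_j>0$ exactly when $\alpha<\alpha_j$.

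*Proof (Theorem 1, lower bounds).* Consider a local problem. The $j$th jump lies in $G_j=V+b_j+[-\delta,\delta]$. These intervals are disjoint, and outside them the signal does not depend on $\theta$.

Cut every sampled interval at the endpoints of the $G_j$. This gives a real-time sampler with at most $N+2K$ samples and no larger loss, so we work with it. Let $t_j$ be the right end of $G_j$, and let $t_0=0$. Let $S_j$ consist of the samples inside $[0,t_j]$, with posterior $p_j$ and $\rho_j=\rho(S_j)$. Since the sampled intervals are disjoint, (8) gives
$$\rho_j^2-\rho_{j-1}^2=\sigma^2x_1^2|d_j|^2\ \mathbb E\sum_{I\subset G_j}\frac{1_I(\theta+b_j)}{|I|}.\tag{9}$$

We show that adapting within $G_j$ does not help. Condition on $S_{j-1}$. The noise after $t_{j-1}$ is then independent of $\theta$. Run the sampler on $(t_{j-1},t_j]$ with this noise, but with the fictitious signal $\psi(b_j-)a(u;t)$, in which the $j$th jump never arrives. The intervals of the fictitious run are conditionally independent of $\theta$.

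The true and fictitious signals agree before $\theta+b_j$. Hence the two runs choose the same intervals, up to and including the first one that ends after $\theta+b_j$. The sum in (9) is therefore the same for both runs.

In the fictitious run, each interval contributes at most $\|p_{j-1}\|_\infty$ to the conditional mean of this sum. By (7),
$$\rho_j^2\le\rho_{j-1}^2+CN\rho_{j-1}.$$
Since $\rho_0=C/\Lambda$, induction over $j\le K$ yields
$$\rho_j\le CN(N\Lambda)^{-2^{-j}}=\Lambda^{-\beta_j+o(1)}.\tag{10}$$

In case (b), the samples after $t_K$ leave $\rho$ unchanged. Lemma 7(b) and (10) give $\mathcal L_{V,u}(S)\ge(\beta_K-o(1))\log\Lambda$.

In case (a) we may assume $m\ge1$, and then $\rho_m\to0$. All the samples are functions of $S_m$ and the analog signal after $t_m$. Let $p$ be the posterior given these larger data. Lemma 6 applies with $p^0=p_m$, because (7) gives
$$\mathbb E\Big|\frac{p_m(\theta+v)}{p_m(\theta)}-1\Big|\le\mathbb E\|p_m(\cdot+v)-p_m\|_1\le|v|\Lambda\rho_m.$$
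Hence $h(\theta|S)\ge c_0-\log\lambda_m-o(1)$. Subtracting (5) gives
$$\mathcal L_{V,u}(S)\ge\log(\kappa_0/\kappa_m)-o(1).$$

In both cases, use Lemma 4 and Fatou's lemma, and then let $\delta\to0$. ∎

We turn to the upper bounds, in the original problem. For the uniform grid, Lemma 1 with $\hat s=0$ and (2) give $\mathcal L(S)\le C\Lambda/N$. This settles the fixed samplers in Theorem 2 and the case $m=0$ of Theorem 1.

Suppose that $S$ determines the coarse samples and the samples of a partition with cells of length at most $\tau$. The chain rule gives
$$\mathcal L(S)=\mathcal I(\theta;Z|S)+\mathcal I(u;Z|S,\theta).$$
Bound the last term by Lemma 1 with $\hat s=s(\theta,\hat u)$, using (2) and $\mathbb E|\hat u-u|^2\le C\sigma^2$. We obtain
$$\mathcal L(S)\le h(\theta|S)-h(\theta|Z,u)+C\tau.\tag{11}$$

*Proof (Theorem 1, upper bounds).* It remains to treat $0<\alpha<1$. In case (b), put $m=K$. Set $L=\log\Lambda$, $n=\lfloor N/(n_0+3K)\rfloor$, $w_0=\tau_0$ and
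$$\tau_j=w_{j-1}/n,\qquad w_j=L^2\sigma\sqrt{\tau_j}\qquad(j\ge1).$$
Then $\Lambda w_j=\Lambda^{\beta_j+o(1)}$ and $\Lambda\tau_j=\Lambda^{2\beta_j+o(1)}$.

The sampler reads $Y(t)=Z((0,t))$ at increasing times, by sampling the intervals between them. It uses two kinds of times:

- the uniform grid of step $\tau_1$;
- for $2\le j\le K$, the $2n+1$ equidistant points of the gate $\hat\theta_i+b_j+[-w_i,w_i]$, where $i=\min(j-1,m)$.

The first gate, $\hat\theta_0+b_1+[-w_0,w_0]$, is already subdivided by the uniform grid. For $1\le j\le m$, the estimate $\hat\theta_j$ comes from Lemma 3 applied to the $j$th gate. Times that are undefined, lie outside $[0,T]$, or have passed when they are computed are skipped. This is a real-time sampler with at most $N$ samples.

Let $\Omega$ be the event that $|\epsilon(I)|\le L\max(|I|,\sigma^4)^{1/2}$ for all intervals $I$. The reflection principle and a union bound over pairs of adjacent dyadic intervals give $\mathbb P(\Omega^c)\le C\sigma^{-4}e^{-cL^2}$.

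On $\Omega$, Lemma 2 applies and $|\hat u-u|\le C\sigma L$. For $j\le m$ we have $\beta_j>0$, so $\sigma L\sqrt{\tau_j}=o(\tau_j)$. Lemma 3 then gives, by induction,
$$|\hat\theta_j-\theta|\le C\sigma L\sqrt{\tau_j}\le w_j\qquad(1\le j\le m).$$
The jumps are more than $\gamma$ apart and these $w_j$ tend to zero. With the timing in Lemma 2, this shows that on $\Omega$ every gate after the first is known before it opens.

Let $q$ be any density computed from $S$. Apply Gibbs' inequality to the mixture $(1-1/L)q+1_\Theta/(L|\Theta|)$. This gives
$$h(\theta|S)\le-\mathbb E[1_\Omega\log q(\theta)]+o(1).\tag{12}$$
In case (b), take $q$ uniform on $\hat\theta_K+[-w_K,w_K]$. Then (6), (11) and (12) give $\mathcal L(S)\le(\beta_K+o(1))\log\Lambda$.

In case (a), write $w=w_m$ and $\tau=\tau_{m+1}$. Since $\beta_{m+1}<0<\beta_m\le\beta_1$, we have
$$\sigma^4\le\tau\le\sigma^2\Lambda^{-c},\qquad w\le\sigma\Lambda^{-c}.\tag{13}$$
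Put $e_j=(\psi(b_j-)+\psi(b_j+))/2$ and $\hat a_j=a(\hat u;\hat\theta_m+b_j)$. Let $[\vartheta]$ denote $\vartheta$ rounded down to the grid $\hat\theta_m+\tau\mathbb Z$. On $|\vartheta-\hat\theta_m|\le w$, take $q$ proportional to $e^F$, where
$$F(\vartheta)=-\Lambda\sum_{j>m}\operatorname{Re}\Big\{\overline{d_j\hat a_j}\,\big(Y([\vartheta]+b_j)-e_j\hat a_j[\vartheta]\big)\Big\}.$$
On $\Omega$, this uses only recorded values.

We compare $F$ with an analog log-likelihood. Put $a_j=a(u;\theta+b_j)$, and let $\Delta_j(v)$ be the increment of $t\mapsto\epsilon((0,t))$ from $\theta+b_j$ to $\theta+b_j+v$. On $\Omega$, removing the rounding changes $F$ by at most $C\Lambda(\tau+\sigma L\sqrt\tau)$. Both $\hat a_j$ and the values of $a(u;\cdot)$ in the $j$th gate are within $C\sigma L$ of $a_j$. Replacing them by $a_j$ changes the increments of $F$ by at most $C\Lambda\sigma L(w+\sigma L\sqrt w)$.

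Both errors tend to zero by (13). Moreover, $\int_0^v\psi(b_j+t)\,dt=e_jv+d_j|v|/2$ for $|v|<\gamma$. Hence, uniformly on $\Omega$ and on the support of $q$,
$$F(\theta+v)-F(\theta)=-\frac1\sigma\sum_{j>m}\operatorname{Re}\big(\overline{d_ja_j}\,\Delta_j(v)\big)-\frac{\lambda_m|v|}2+o(1).$$
Given $X$, the main term has the law of $\log R_m(v)$ in (4). So on $\Omega$ we have $-\log q(\theta)\le\log(\tilde Q/\lambda_m)+o(1)$, where $\tilde Q$ has the law of $Q$. By (12) and the integrability of $\log Q$,
$$h(\theta|S)\le c_0-\mathbb E\log\lambda_m+o(1).$$
Finally, (6) and (11), applied with the uniform grid of step $\tau_1\to0$, give $\mathcal L(S)\le\log(\kappa_0/\kappa_m)+o(1)$. ∎

*Proof (Theorem 2, adaptive upper bound).* After the coarse samples, apply Lemma 3 repeatedly to the first jump, each time with a single cell. The sample over $\hat\theta_k+b_1+[-w_k,w_k]$, intersected with $[0,T]$, gives $\hat\theta_{k+1}$. This time we take
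$$w_0=\tau_0,\qquad r_k=\Lambda w_k,\qquad r_{k+1}=A\sqrt{r_k\log r_k},$$
with a large constant $A$. We stop at the first $k^*$ with $r_{k^*}\le r_*$, where the constant $r_*$ is chosen after $A$.

Put $y_k=\log r_k$. If $r_*$ is large, then for $k<k^*$ we have $1\le r_{k+1}\le r_k/2$ and
$$y_{k+1}\le\tfrac12y_k(1+y_k^{-1/2})\le\tfrac34y_k.$$
Thus $\sum_{k<k^*}y_k^{-1/2}\le C$. It follows that $y_k\le C2^{\ell-k}$ for $k\le k^*$, and that $k^*\le\ell+C$.

Suppose that $|\hat\theta_i-\theta|\le w_i$ but $|\hat\theta_{i+1}-\theta|>w_{i+1}$. Lemma 3 then implies
$$A\sqrt{\log r_i}\le C\big(\xi+w_i^{-1/2}\sup|\epsilon(I)|\big),$$
where the supremum is over intervals $I\subset\theta+b_1+[-2w_i,2w_i]$. Given $\theta$, this last interval is deterministic. The reflection principle therefore bounds the probability of this event by $Cr_i^{-3}$ when $A$ is large.

After a first such failure at step $i$, all later errors are at most $3w_i$. The coarse estimate fails with probability at most $Ce^{-c\Lambda}$. Consequently,
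$$\mathbb E(\hat\theta_k-\theta)^2\le w_k^2+C\sigma^4\sum_{i<k}r_i^{-1}+Ce^{-c\Lambda}\le Cw_k^2\qquad(k\le k^*).\tag{14}$$

Take $k=\min(N-n_0,k^*)$. By (14) and the Gaussian maximum entropy bound, $h(\theta|S)\le\log w_k+C$. Then (6) and (11) give
$$\mathcal L(S)\le y_k+C\le C(1+2^{\ell-N}).$$
This proves the claim for $N\le\ell+C'$, for any constant $C'$.

For larger $N$, set $M=\lfloor(N-n_0-k^*)/(2K+1)\rfloor$. If $C'$ is large, then $M\ge\max(2,c(1+N-\ell))$. Let $\hat\theta$ be the point of $\Theta$ nearest to $\hat\theta_{k^*}$. Use the remaining samples on the partition of $[0,T]$ generated by the points
$$iT/M,\qquad \hat\theta+b_j\pm\sigma^2\,\frac{i}{M-i}\qquad(0\le i<M,\ 1\le j\le K).$$
Put $y=\Lambda|\hat\theta-\theta|$. By (14), $\mathbb Ey^2\le C$.

We have $s(\theta,\hat u)-s(\hat\theta,\hat u)=\sum_j\pm d_ja(\hat u)1_{E_j}$, where $E_j$ is the interval between $\hat\theta+b_j$ and $\theta+b_j$. It consists of whole cells and a piece of one further cell. That piece has length at most $2\sigma^2(1+y)^2/M$. For $y<M-1$ this follows from the spacing of the points, and otherwise from $|E_j|=\sigma^2y$.

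Since $a(\hat u;\cdot)$ is Lipschitz, the whole cells contribute at most $C|E_j|/M^2$ to the squared projection error. Therefore
$$\|(1-P)(s(\theta,\hat u)-s(\hat\theta,\hat u))\|^2\le C\sigma^2(1+y)^2/M.$$
Combining this with (2) and Lemma 1, for $\hat s=s(\hat\theta,\hat u)$, gives $\mathcal L(S)\le C/M$. ∎
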